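# Posterior Sampling for Bandits with Optimal Regret and the Fewest Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many posterior draws a Thompson Sampling-based algorithm needs in a stochastic bandit with rewards in $[0,1]$. Suppose that, after $n$ observations, a draw for the sub-optimal arm $i$ exceeds the optimal mean with probability $e^{-nI_i+o(n)}$. Let $\mathcal K_i$ be the arm's Burnetas–Katehakis divergence. Every consistent anytime algorithm with polynomial sampling cost, however it reuses its draws, makes at least $T^{I_i/\mathcal K_i-o(1)}$ draws for that arm. We give an algorithm that meets this bound and has asymptotically optimal regret, so regret and sampling cost are minimized together. With Gaussian samplers it is also minimax optimal and sub-UCB, and a tempered version needs only $O(\ln T)$ draws in total. These results, together with a tight lower bound for Gaussian Thompson Sampling with fresh draws, settle two conjectures of Hu, Huang, Zhang, Lécuyer and Hegde (2024).

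## 1 Introduction

In a stochastic bandit, a learner pulls one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. Thompson Sampling balances exploration and exploitation by drawing a value from each arm's posterior and pulling the arm with the largest value. This takes $KT$ draws, most of them from distributions that have not changed since the previous round. The draws can dominate the cost, for example when each requires running a Markov chain.

Hu et al. (2024) showed that draws can be reused. With a Gaussian sampler and a known horizon, they obtain $O(\ln T)$ regret with $\widetilde O(\sqrt T)$ draws per sub-optimal arm, or $O(\ln^2T)$ regret with $O(\ln^3T)$ draws. They ask what fundamentally makes these savings possible, and they make two conjectures:

1. The savings are paid for with the anytime property and the worst-case regret.
2. Gaussian priors can never be asymptotically optimal for bounded rewards.

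**Overview of Contribution 1.** We find the exact exponent of the number of draws needed, for a broad class of exact and approximate posteriors (Theorems 1 and 2). Each further pull of a sub-optimal arm requires a rarer draw than the last. The fewest draws are therefore made by an algorithm that makes the fewest pulls. Our algorithm, Thompson Sampling with Sample Lifetimes (TS-SL), attains both minima.

The exponent shows that the savings come from a sampler that is wider than the evidence requires. With the exact Beta posterior, every sub-optimal Bernoulli arm needs $T^{1-o(1)}$ draws. With the usual sampler $\mathcal N(\hat\mu,1/n)$, the exponent is $\Delta_i^2/(2\mathcal K_i)\le1/4$, where $\Delta_i$ is the arm's gap.

**Overview of Contribution 2.** The first conjecture is false. With Gaussian samplers, TS-SL is anytime, has $O(\sqrt{KT})$ worst-case regret, and can run on $O(\ln T)$ draws in total (Theorem 3). Knowing the horizon can lower the exponent, but only for algorithms that use draws below the empirical mean (Theorems 1 and 4).

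**Overview of Contribution 3.** The second conjecture is true if draws are never reused, even with data-dependent means and variances and on any monotone scale (Theorem 5). It is false if draws may be reused, since TS-SL with the unmodified sampler $\mathcal N(\hat\mu,1/n)$ is asymptotically optimal for all bounded rewards.

## 2 Learning Problem

There are $K\ge2$ arms. Arm $i$ pays i.i.d. rewards from a distribution $p_i$ on $[0,1]$ with mean $\mu_i$. Arm 1 has the largest mean, and $\Delta_i=\mu_1-\mu_i$. Let $n_i(T)$ count the pulls of arm $i$ in $T$ rounds. The regret is $\mathcal R(T)=\sum_i\Delta_i\,\mathbb E[n_i(T)]$. We write $\hat p_{i,n}$ and $\hat\mu_{i,n}$ for the empirical distribution and mean of the first $n$ rewards of arm $i$. Define

$$\mathcal K(F,x)=\inf\{\mathrm{KL}(F,G):G\text{ on }[0,1]\text{ has mean}>x\},\qquad \mathcal K_i=\mathcal K(p_i,\mu_1),$$

so that $\mathcal K(F,x)=\infty$ for $x\ge1$.

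An algorithm is *anytime* if it does not use $T$, and *consistent* if $\mathcal R(T)\le T^{o(1)}$ on every instance. Consistency forces $\liminf\mathbb E[n_i(T)]/\ln T\ge1/\mathcal K_i$ for every sub-optimal arm (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). An algorithm is *asymptotically optimal* if this ratio always converges to $1/\mathcal K_i$. It is *minimax optimal* if $\mathcal R(T)=O(\sqrt{KT})$, and *sub-UCB* if $\mathcal R(T)=O(\sum_{i:\Delta_i>0}\ln T/\Delta_i)$, both with universal constants.

All statements about numbers of draws assume $\mu_i<\mu_1<1$ for $i\ne1$.

**Samplers.** A sampler maps $n$ rewards of an arm to a distribution $Q_n$ on $\mathbb R$. Put $H_n(x)=-\ln Q_n((x,\infty))$, with a further subscript for the arm when needed. The sampler is *regular of order* $\alpha\in[0,1]$ if the following hold for i.i.d. rewards from any $F$ on $[0,1]$, where $\mu$ is the mean of $F$.

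- **(A1)** $Q_n$ has no atoms. For each $x<1$, $H_n(x)$ is bounded by a polynomial in $n$, uniformly in the rewards.
- **(A2)** There is a continuous, strictly increasing function $I(F,\cdot)$ on $(\mu,1)$ such that $\sum_n\mathbb P\{|n^{\alpha-1}H_n(x)-I(F,x)|>\eta\}<\infty$ for all $x\in(\mu,1)$ and $\eta>0$.
- **(A3)** If $\alpha<1$, then $n^CQ_n((-\infty,x])\to0$ almost surely for all $x<\mu$ and all $C$.

We write $I_i=I(p_i,\mu_1)$. Standard tail estimates and Hoeffding's inequality give two families of examples.

- The Gaussian sampler $\mathcal N(\hat\mu,vn^{\alpha-1})$ with $v>0$ is regular of order $\alpha$. For $\alpha<1$ it has $I_i=\Delta_i^2/(2v)$.
- The sampler $\mathrm{Beta}(1+n\hat\mu,1+n-n\hat\mu)$ is regular of order 0. It has $I_i=\mathrm{kl}(\mu_i,\mu_1)$, the Bernoulli divergence.

**Sampling rules.** *Epoch* $(i,n)$ consists of the rounds after the $n$-th pull of arm $i$, up to and including its next pull. A *sampling rule* first pulls each arm once. In each later round it does three things:

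1. It makes finitely many draws from the arms' current distributions.
2. It gives each arm $j$ an index $\theta_j(t)$ in the interval spanned by the arm's empirical mean and its draws in the current epoch.
3. It pulls an arm with the largest index.

All choices may depend on everything observed so far. The rule is *optimistic* if no index is ever below the arm's empirical mean. Let $D_i(T)$ count the draws for arm $i$ in $T$ rounds, and let $D(T)=\sum_iD_i(T)$.

This format covers Thompson Sampling, $\epsilon$-TS (Jin et al., 2023), and both algorithms of Hu et al. (2024). Draws from earlier epochs are excluded, since one stored draw above 1 could otherwise justify every later pull.

## 3 Related Work

**Deterministic exploration.** DMED and IMED (Honda and Takemura, 2010, 2015) are asymptotically optimal for bounded rewards. KL-UCB-switch (Garivier et al., 2022) is also minimax optimal. Lattimore (2018) meets all three criteria for Gaussian rewards and a known horizon. These algorithms use no sampler, so they leave open what exploration by sampling must cost.

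**Randomized exploration.** Thompson Sampling is asymptotically optimal with Beta posteriors for Bernoulli rewards (Kaufmann et al., 2012; Agrawal and Goyal, 2017). A Dirichlet version is optimal for bounded rewards (Riou and Honda, 2020). Han (2026) describes pull counts for general noise distributions with fresh draws, and Phan et al. (2019) show that small inference errors can cause linear regret.

Several papers reduce computation. The $\epsilon$-TS algorithm makes $\epsilon KT$ draws, with $\epsilon\ge1/K$. Batched methods reduce the number of posterior updates (Karbasi et al., 2021). The closest work is Hu et al. (2024), whose algorithms TS-MA and TS-TD reuse the maximum of a fixed number of draws. Hu et al. (2025) apply this idea to privacy.

Gore and Kalyanakrishnan (2026) rule out polylogarithmic regret for indices that use only an arm's own history and change only when it is pulled. We know of no earlier lower bound on the growth rate of the number of draws under arbitrary reuse.

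## 4 Algorithms

For $\alpha<1$ and $i\ne1$, put

$$\Lambda_i(T)=I_i\left(\frac{\ln T}{\mathcal K_i}\right)^{1-\alpha}.$$

When $\alpha=0$, we have $e^{\Lambda_i(T)}=T^{I_i/\mathcal K_i}$. Let $\bar\Phi$ denote the standard Gaussian upper tail.

### 4.1 Arbitrary sampling rules

**Theorem 1.** *Consider a consistent sampling rule with a regular sampler of order $\alpha<1$, and an arm $i\ne1$.*

*(a) Suppose the rule is anytime and $D_1(T)$ almost surely grows at most polynomially. Then, almost surely,*

$$\liminf_{T\to\infty}\frac{\ln D_i(T)}{n_i(T)^{1-\alpha}}\ge I_i\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{\ln D_i(T)}{\Lambda_i(T)}\ge1.$$

*(b) Suppose the rule is optimistic. Then, even if it knows $T$, for every $\eta>0$,*

$$\liminf_{T\to\infty}\mathbb P\{\ln D_i(T)\ge(1-\eta)\Lambda_i(T)\}>0.$$

**Discussion of Theorem 1.** The first inequality in (a) says that additional pulls raise the number of draws required. Accepting more regret therefore cannot lower the exponent.

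For the Beta posterior on Bernoulli arms, $I_i=\mathcal K_i$, so these rules cannot save a polynomial factor over Thompson Sampling. If $\alpha=0$ and $I_i>\mathcal K_i$ on some instance, one draw per round is too few, and Thompson Sampling with that sampler is inconsistent.

### 4.2 TS-SL

TS-SL holds each arm's best draw for a time that depends on how implausible that draw is. When the time runs out, it draws until it finds a larger value. An arm with a majority of the pulls uses its empirical mean.

Let $k_{i,n}$ be the number of arms that have at least $n$ pulls just after the $n$-th pull of arm $i$. The *lifetime* of a value $x\ge\hat\mu_{i,n}$ is

$$\ell_{i,n}(x)=\left\lceil k_{i,n}\,n^{\alpha/2}\,e^{n(x-\hat\mu_{i,n})^2/2}+e^{n\mathcal K(\hat p_{i,n},x)-\sqrt n}\right\rceil.\tag{1}$$

It is nondecreasing in $x$ and infinite for $x\ge1$.

> **Algorithm 1: TS-SL**
>
> **Input:** a sampler and its order $\alpha$.
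>
> **Initialization:** pull each arm once. Set $\theta_i\leftarrow\hat\mu_{i,1}$ and timers $\tau_i\leftarrow0$.
>
> **For** $t=K+1,K+2,\dots$:
> 1. For each arm $i$ with $\tau_i=0$, $n_i<t/2$ and $\theta_i<1$, draw until a value $x>\theta_i$ appears. Set $\theta_i\leftarrow x$ and $\tau_i\leftarrow\ell_{i,n_i}(x)$.
> 2. Pull an arm $j\in\arg\max_i\theta_i$. Decrease every positive timer by one.
> 3. Update the data of arm $j$. Set $\theta_j\leftarrow\hat\mu_{j,n_j}$ and $\tau_j\leftarrow0$.

TS-SL is an anytime, optimistic sampling rule. It never evaluates the sampler's density or tails, and it does not need to know $I$.

**Theorem 2.** *With any regular sampler, TS-SL is asymptotically optimal. If $\alpha<1$, then almost surely it makes only finitely many draws for arm 1, and for every $i\ne1$,*

$$\frac{n_i(T)}{\ln T}\to\frac1{\mathcal K_i}\qquad\text{and}\qquad\frac{\ln D_i(T)}{\Lambda_i(T)}\to1.$$

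**Theorem 3.** *There is a universal constant $C$ such that TS-SL with the sampler $\mathcal N(\hat\mu,n^{\alpha-1})$ satisfies the following for all $\alpha\in[0,1]$ and $T\ge K$.*

*(a) $\mathcal R(T)\le C\sqrt{KT}$.*

*(b) If the optimal arm is unique, then $\mathcal R(T)\le C\sum_{i\ne1}\ln(e+T\Delta_i^2)/\Delta_i$.*

*(c) $\mathbb E[D(T)]\le2\sum_{i\ne1}\mathbb E[n_i(T)]\big/\bar\Phi\big((2\ln T)^{(1-\alpha)/2}\big)$. For $\alpha=1$, this is at most $13\sum_{i\ne1}\mathbb E[n_i(T)]=O(\ln T)$.*

**Discussion of TS-SL.** Before a sub-optimal arm's index reaches $\mu_1$, it is likely to stop at a value just below $\mu_1$. It stays there for about $e^{n\mathcal K_i}$ rounds, which is the optimal waiting time. The lifetimes thus determine the regret, and the sampler determines the number of draws. This also holds for overconfident samplers, on which Thompson Sampling is inconsistent.

Computing a lifetime requires a one-dimensional concave maximization (Fact 8). For $\alpha<1$, almost surely only $O(\ln^{2-\alpha}T)$ lifetimes are computed.

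The design uses several earlier ideas. The running maximum comes from TS-TD, and discarding pessimistic draws goes back to May et al. (2012). The scale $e^{n\mathcal K}$ underlies DMED and IMED. The factor $k_{i,n}$ is a simple relative of the confidence levels of Lattimore (2018), and Chan (2020) also treats the most-pulled arm separately.

**Comparison with TS-MA and TS-TD.** These algorithms use variance $\ln^\alpha(T)/n$, which matches $n^{\alpha-1}$ at the relevant counts $n\asymp\ln T$. Their problem-dependent regret bound grows as $\ln^{1+\alpha}T$, and they make $\Omega(T)$ draws for the optimal arm. The regret bounds of TS-SL do not depend on $\alpha$, and Theorem 3(c) counts the draws for all arms.

### 4.3 A known horizon

Theorem 1 assumes that the rule is anytime or optimistic. One of these assumptions is necessary.

**Theorem 4.** *For the sampler $\mathcal N(\hat\mu,v/n)$, there is an asymptotically optimal sampling rule that uses $T$ and satisfies $\mathbb P\{D(T)\le T^\eta\}\to1$ for every $\eta>0$.*

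The rule holds a low draw for the best arm while that arm's distribution is still wide, and finishes exploring the other arms first. It is related to double explore-then-commit (Jin et al., 2021). An anytime rule cannot do this, because it must keep exploring after the best arm's distribution has concentrated.

### 4.4 Gaussian Thompson Sampling with fresh draws

Let $g$ be an increasing homeomorphism from an open interval containing $(0,1)$ onto $\mathbb R$, such as the identity or the logit. Let $m\in\mathbb R$, $s>0$ and $\epsilon\in(0,1]$ be measurable functions of an arm's own reward sequence.

In a *fresh Gaussian rule*, each arm independently chooses a new index in every round. With probability $\epsilon$ it uses $g^{-1}(m+sZ)$, where $Z\sim\mathcal N(0,1)$. Otherwise it uses its empirical mean. We require the Gaussian part to concentrate: for each $\eta>0$ and all large $n$, uniformly in the $n$ rewards,

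$$\mathbb P_Z\{|g^{-1}(m+sZ)-\hat\mu|>\eta\}\le n^{-2}.\tag{2}$$

For $F$ with mean $\mu$, define

$$\kappa_g(F)=\inf_{\mu<y<1}\frac{\mathcal K(F,y)}{(g(y)-g(\mu))^2}.$$

**Theorem 5.** *If a fresh Gaussian rule is consistent, then whenever $0<\mu_i<\mu_1<1$,*

$$\liminf_{T\to\infty}\frac{\mathbb E[n_i(T)]}{\ln T}\ge\frac1{\kappa_g(p_i)\,(g(\mu_1)-g(\mu_i))^2}.\tag{3}$$

*For every $g$, the ratio of this bound to $1/\mathcal K_i$ is unbounded over instances. When $g$ is the identity, one consistent fresh Gaussian rule attains (3) on all these instances.*

**Discussion of Theorem 5.** A Gaussian tail exponent is a parabola. Consistency forces it below $\mathcal K(p_i,y)$ at every level $y$, which leaves slack at $y=\mu_1$.

On the identity scale, Bernoulli means $p$ and $2p$ with $p\le1/4$ lose a factor of at least $1/(24p)$. Indeed, $y=3/4$ gives $\kappa_g<6$, while $\mathcal K_i\ge p/4$. On the logit scale $\kappa_g$ is always zero, because $\mathcal K(F,y)\le\ln\frac1{1-y}$. No consistent rule on that scale has logarithmic regret.

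## 5 A Worked Example

The experiments of Hu et al. (2024) use Bernoulli means $0.9$ and $0.8$. Here $\mathcal K_i\approx0.0444$, and $\kappa_g(p_i)=3.125$ on the identity scale. The theorems give the following values for each sub-optimal arm.

| Algorithm | Pulls divided by $\ln T$ | Draws |
|---|---|---|
| Best fresh Gaussian rule, identity scale | $32$ | $T-K$ |
| TS-SL, Beta posterior | $22.5$ | $T^{1+o(1)}$ |
| TS-SL, $\mathcal N(\hat\mu,1/n)$ | $22.5$ | about $T^{0.113}$ |
| TS-SL, $\mathcal N(\hat\mu,1)$ | $22.5$ | $O(\ln T)$ |

These are asymptotic values. We report no simulations, and lower-order terms may matter at practical horizons.

## 6 Discussion and future work

For anytime sampling rules, the sampler's tail and the information lower bound together determine the exponent of the sampling cost. Attaining that exponent costs no asymptotic regret.

Our results count plain draws. Access to a quantile function is a stronger resource, and Theorem 1 does not apply to it. The matching exponent holds almost surely, and we have not determined the optimal exponent of the expected number of draws. It would also be useful to find the corresponding law when the arms share a posterior, as in linear bandits.

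## References

- S. Agrawal and N. Goyal (2017). Near-optimal regret bounds for Thompson Sampling. *JACM*.
- A. Burnetas and M. Katehakis (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.*
- H. P. Chan (2020). The multi-armed bandit problem: an efficient nonparametric solution. *Ann. Statist.*
- T. Cover (1991). Universal portfolios. *Math. Finance*.
- A. Garivier, H. Hadiji, P. Ménard and G. Stoltz (2022). KL-UCB-switch. *JMLR*.
- A. Gore and S. Kalyanakrishnan (2026). Local indices are not enough: synchrony and global information in bandit algorithms. arXiv:2611.33056.
- Q. Han (2026). Thompson sampling: precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.
- J. Honda and A. Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- J. Honda and A. Takemura (2015). Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*.
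- B. Hu, Z. Huang, T. H. Zhang, M. Lécuyer and N. Hegde (2024). Efficient and adaptive posterior sampling algorithms for bandits. arXiv:2405.01010.
- B. Hu, Z. Huang, T. H. Zhang, M. Lécuyer and N. Hegde (2025). Connecting Thompson Sampling and UCB. *ICML*.
- T. Jin, P. Xu, X. Xiao and Q. Gu (2021). Double explore-then-commit. *COLT*.
- T. Jin, X. Yang, X. Xiao and P. Xu (2023). Thompson Sampling with less exploration is fast and optimal. *ICML*.
- A. Karbasi, V. Mirrokni and M. Shadravan (2021). Parallelizing Thompson Sampling. *NeurIPS*.
- E. Kaufmann, N. Korda and R. Munos (2012). Thompson Sampling: an asymptotically optimal finite-time analysis. *ALT*.
- T. L. Lai and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- T. Lattimore (2018). Refining the confidence level for optimistic bandit strategies. *JMLR*.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
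- B. May, N. Korda, A. Lee and D. Leslie (2012). Optimistic Bayesian sampling in contextual-bandit problems. *JMLR*.
- M. Phan, Y. Abbasi-Yadkori and J. Domke (2019). Thompson Sampling and approximate inference. *NeurIPS*.
- C. Riou and J. Honda (2020). Bandit algorithms based on Thompson Sampling for bounded reward distributions. *ALT*.
- J. Zimmert and Y. Seldin (2021). Tsallis-INF. *JMLR*.

# Supplementary Material

Appendix A collects facts used throughout. Appendices B to F prove Theorems 1 to 5, in order.

## A Useful Facts

We generate each arm's reward sequence in advance. Given the rewards, each epoch receives its own independent i.i.d. sequence of draws, which the rule reads in order.

**Fact 6 (maximal Hoeffding inequality).** For i.i.d. rewards in $[0,1]$ with mean $\mu$, and $u>0$,

$$\mathbb P\{\exists n'\ge n:\hat\mu_{n'}\le\mu-u\}\le e^{-2nu^2}.$$

The same bound holds for upper deviations.

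**Fact 7.** Let $\varphi$ be the standard Gaussian density. For $z\ge0$, we have $\bar\Phi(z)\le\frac12e^{-z^2/2}$ and $\frac12\le\varphi(z)/\bar\Phi(z)\le1+z$.

**Fact 8 (Honda and Takemura, 2010; see also Garivier et al., 2022).** Let $F$ have mean $\mu$. For $x\in(0,1)$,

$$\mathcal K(F,x)=\max_{0\le\lambda\le1}\mathbb E_F\ln\left(1-\lambda\frac{X-x}{1-x}\right)\le\ln\frac1{1-x}.$$

This function is continuous and nondecreasing in $x$. It is zero for $x\le\mu$, and at least $\mathrm{kl}(\mu,x)\ge2(x-\mu)^2$ for $x\ge\mu$.

The next two lemmas are standard, and we include short proofs.

**Lemma 9.** *Let $\hat p_n$ be the empirical distribution of $n$ rewards from $F$, which has mean $\mu$.*

*(a) If $0<\mu<1$, then $\mathbb E[e^{n\mathcal K(\hat p_n,\mu)}]\le n+1$.*

*(b) For $x\in(0,1)$ and $\eta>0$, $\sum_n\mathbb P\{\mathcal K(\hat p_n,x)\le\mathcal K(F,x)-\eta\}<\infty$.*

*Proof.* Part (a) is the universal portfolio bound (Cover, 1991). Put $Y_r=(1-X_r)/(1-\mu)\ge0$. Then

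$$\prod_{r\le n}(1-\lambda+\lambda Y_r)=\sum_{j=0}^ne_j\lambda^j(1-\lambda)^{n-j},$$

where $e_j\ge0$ and $\mathbb E[e_j]=\binom nj$. Now use $\lambda^j(1-\lambda)^{n-j}\le\binom nj^{-1}$ and Fact 8.

For (b), concavity gives a $\lambda<1$ that attains the maximum in Fact 8 up to $\eta/2$. For this $\lambda$ the logarithm is bounded, so Hoeffding's inequality applies. ∎

**Lemma 10.** *Let $\mu_i<\mu_1<1$. A consistent algorithm satisfies $\mathbb P\{n_i(T)\ge(1-\eta)\ln T/\mathcal K_i\}\to1$ for every $\eta>0$. If it is anytime, then $\liminf n_i(T)/\ln T\ge1/\mathcal K_i$ almost surely.*

*Proof.* Choose $G$ with mean above $\mu_1$ and with $c=\mathrm{KL}(p_i,G)$ close to $\mathcal K_i$. Let $\mathbb P'$ be the law when $G$ replaces $p_i$. Put $n_T=\lfloor(1-2\delta)\ln T/c\rfloor$, and let $V_T$ be the log-likelihood ratio of the first $n_T$ rewards of arm $i$. The event $\{n_i(T)<n_T\}$ does not depend on later rewards of that arm. Hence

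$$\mathbb P\{n_i(T)<n_T,\ V_T\le(1-\delta)\ln T\}\le T^{1-\delta}\,\mathbb P'\{n_i(T)<n_T\}\le T^{-\delta+o(1)},$$

by consistency and Markov's inequality. By the strong law, $V_T\le(1-\delta)\ln T$ eventually. Taking $\delta$ small gives the first claim. For the second, apply Borel–Cantelli along $T=2^r$ and use that $n_i(T)$ is nondecreasing. ∎

## B Proofs for Theorem 1

Fix $x\in(\mu_i,\mu_1)$. Given the rewards, the probability that one of the first $e^{H_{i,n}(x)}/n^2$ draws of epoch $(i,n)$ exceeds $x$ is at most $n^{-2}$. Also, $\hat\mu_{i,n}<x$ eventually. By Borel–Cantelli and (A2), almost surely for all large $n$,

$$\text{an index above }x\text{ in epoch }(i,n)\text{ requires at least }\exp\big((I(p_i,x)-o(1))\,n^{1-\alpha}\big)\text{ draws.}\tag{4}$$

**Part (a).** By consistency, $\mathbb P\{n_1(2^r)\le2^{r-1}\}$ is summable in $r$. So, almost surely, $n_1(t-1)\ge t/8$ for all large $t$. The number of draws made in epoch $(1,n)$ is then at most polynomial in $n$.

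For each integer $C$, (A3) and Borel–Cantelli show that the first $n^C$ draws of epoch $(1,n)$ all exceed $x$ when $n$ is large. Since $\hat\mu_{1,n}>x$ eventually, it follows that $\theta_1(t)>x$ for all large $t$.

Every late pull of arm $i$ therefore has an index above $x$. By Lemma 10, $n_i(T)\to\infty$. Apply (4) with $n=n_i(T)-1$ and let $x\uparrow\mu_1$ along a sequence. This proves the first inequality, and Lemma 10 then gives the second.

**Part (b).** A random walk with positive drift stays positive with positive probability. So the event $E=\{\hat\mu_{1,n}>x\text{ for all }n\}$, which does not depend on $T$, has positive probability. On $E$, an optimistic rule has $\theta_1(t)>x$ in every round after initialization.

Put $n=\lfloor(1-\delta)\ln T/\mathcal K_i\rfloor$. With probability tending to one, $n_i(T)>n$ and (4) holds for this $n$. If $E$ also holds, the draws in (4) are made. Choose $\delta$ small and $x$ close to $\mu_1$. ∎

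## C Proofs for Theorem 2

A *record* of epoch $(i,n)$ is a term of its draw sequence that exceeds $\hat\mu_{i,n}$ and all earlier terms. This definition includes terms that TS-SL never reads.

The sampler has no atoms, so $H_{i,n}$ increases by independent standard exponentials along the records. Given the rewards, the number of records in $(a,b]$ is therefore Poisson with mean $H_{i,n}(b)-H_{i,n}(a)$, for $\hat\mu_{i,n}\le a<b<1$. This remains true if we also condition on the history before the epoch.

Within an epoch, the index starts at the empirical mean and passes through the records in order. It leaves a record only after that record's full lifetime.

Fix a sub-optimal arm $i$ and levels $\mu_i<a<b<\mu_1$. Call a round $t>K$ *low* if $\theta_1(t)\le b$. We use three quantities:

- $B_i$ is the number of pulls of arm $i$ in low rounds up to $T$.
- $\nu_b=\sup\{n:\hat\mu_{1,n}\le b\}$, with $\sup\emptyset=0$.
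- $J_b$ is the number of $n$ for which the first record of epoch $(1,n)$ is at most $b$.

Fact 6 gives

$$\mathbb E[J_b]\le\mathbb E[\nu_b]\le\frac1{2(\mu_1-b)^2}.\tag{5}$$

**Lemma 11.** *Fix $\rho,W>0$. Call $n\le n_i(T)$ good if*

$$\hat\mu_{i,n}\le a,\qquad1-e^{-(H_{i,n}(b)-H_{i,n}(a))}\ge\rho,\qquad\ell_{i,n}(a)\ge W.$$

*Let $A_i$ count the $n\le n_i(T)$ that are not good. Then*

$$\mathbb E[n_i(T)]\le1+\mathbb E[A_i]+\mathbb E[B_i]+2\,\mathbb E[\nu_b]+\frac{1+T/W+\mathbb E[J_b]}{\rho}.$$

*Proof.* Call a good $n\ge2$ *tested* if the $n$-th pull of arm $i$ occurs in a round $t>2\nu_b$ that is not low. The first four terms account for all untested $n$.

Whether $n$ is tested is determined by the reward sequences and the history before epoch $(i,n)$. So the expected number of tested epochs with a record in $(a,b]$ is at least $\rho$ times the expected number of tested epochs. Each tested epoch with such a record falls into one of three cases.

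1. It is unfinished at time $T$. There is at most one such epoch.
2. It ends with a pull at an index above $b$. Then a record in $(a,b]$ was held for at least $W$ rounds. There are at most $T/W$ such epochs.
3. It ends in a round $t'$ with a pull at an index at most $b$. Then $t'$ is low.

In the third case, the round $t$ of the $n$-th pull was not low, and indices never decrease within an epoch. So the epoch $(1,n')$ containing $t'$ began with a pull strictly between $t$ and $t'$. We have $\hat\mu_{1,n'}\le b$, hence $n'\le\nu_b<t'/2$. Thus $\theta_1(t')$ is a record, and $n'$ is counted by $J_b$. Different epochs of arm $i$ give different $n'$, so there are at most $J_b$ epochs in this case. ∎

**Under-estimation of the optimal arm.** We show that the expected number of low rounds over all time is finite. There are none if $\mu_1=1$, so assume $\mu_1<1$.

Put $d_n=(\mu_1-\hat\mu_{1,n})_+$ and $\xi_n=\sqrt n\,d_n$. Then $\mathbb P\{\xi_n\ge u\}\le e^{-2u^2}$. By (1), each record of epoch $(1,n)$ below $\mu_1$ has lifetime at most

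$$2k_{1,n}\,n^{\alpha/2}e^{\xi_n^2/2}+e^{n\mathcal K(\hat p_{1,n},\mu_1)-\sqrt n}.\tag{6}$$

At most $2\nu_b$ low rounds occur while arm 1 has a majority. In every other low round, it holds a record that is at most $b$. Given the rewards, epoch $(1,n)$ has on average at most $H_{1,n}(b)\mathbf 1\{\hat\mu_{1,n}\le b\}$ such records, and $H_{1,n}(b)$ is polynomially bounded by (A1).

We have $k_{1,n}\le K$, and Cauchy–Schwarz gives

$$\mathbb E\big[e^{\xi_n^2/2}\mathbf 1\{\hat\mu_{1,n}\le b\}\big]\le\sqrt2\,e^{-n(\mu_1-b)^2}.$$

By Lemma 9(a), the second term of (6) has mean at most $(n+1)e^{-\sqrt n}$. Both bounds remain summable after multiplication by a polynomial, which proves the claim.

**Expected regret.** Apply Lemma 11 with $W=T$ and $\rho=1-e^{-(I(p_i,b)-I(p_i,a))/2}$. Fix a small $\eta>0$. By Fact 6, (A2) and Lemma 9(b), outside events of summable probability the first two conditions for being good hold and $\mathcal K(\hat p_{i,n},a)\ge\mathcal K(p_i,a)-\eta$. For $n\ge\eta^{-2}$, the last inequality gives

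$$\ell_{i,n}(a)\ge e^{n(\mathcal K(p_i,a)-2\eta)}.\tag{7}$$

Hence $\mathbb E[A_i]\le\ln T/(\mathcal K(p_i,a)-2\eta)+O(1)$. All other terms in Lemma 11 are bounded uniformly in $T$. Let $\eta\downarrow0$ and $a\uparrow\mu_1$. By Fact 8, $\mathcal K(p_i,a)\to\mathcal K_i$, including when $\mu_1=1$. This proves asymptotic optimality.

**Almost sure number of pulls.** Now let $\alpha<1$. By (A2) and Borel–Cantelli, almost surely every late epoch of arm $i$ has a record in $(a,b]$ and satisfies (7). After the last low round, such an epoch cannot end before that record expires. Therefore

$$\limsup_{T\to\infty}\frac{n_i(T)}{\ln T}\le\frac1{\mathcal K(p_i,a)-2\eta}.$$

Together with Lemma 10, this gives $n_i(T)/\ln T\to1/\mathcal K_i$.

**Number of draws.** Almost surely, $N(t):=\sum_{j\ne1}n_j(t)=O(\ln t)$. So arm 1 eventually keeps its majority forever. It makes finitely many draws, and its index tends to $\mu_1$.

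Fix $y\in(\mu_1,1)$. Suppose a record above $y$ in a late epoch $(i,n)$ is replaced in round $t$. During its lifetime $\theta_1<y$, so each of those rounds was won by another sub-optimal arm. Its lifetime is thus at most $N(t)=O(\ln t)$. But (1) makes the lifetime at least $e^{n\Delta_i^2/2}$, and $n\ge\ln t/(2\mathcal K_i)$. This is impossible for large $n$.

So in every late epoch, drawing stops at or before the first value above $y$. By Markov's inequality and Borel–Cantelli, this eventually takes at most $n^2e^{H_{i,n}(y)}$ draws. The finitely many earlier epochs contain finitely many draws. Hence

$$\ln D_i(T)\le(I(p_i,y)+o(1))\,n_i(T)^{1-\alpha}.$$

Let $y\downarrow\mu_1$. Theorem 1(a) supplies the matching lower bound.

Finally, Poisson tail bounds show that almost surely each late epoch has $O(n^{1-\alpha})$ records below $y$. Summing over epochs gives the count of lifetimes stated in Section 4.2. ∎

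## D Proofs for Theorem 3

In this appendix, $C$ denotes universal constants. Put $\sigma_n=n^{(\alpha-1)/2}$. By Fact 7, the record intensity at $x\ge\hat\mu$ satisfies

$$\frac1{2\sigma_n}\le H_n'(x)\le\frac{1+\sqrt n\,(x-\hat\mu)}{\sigma_n}.\tag{8}$$

Fix $\lambda\in(0,1]$ and define

$$\mathcal S=\{i:\Delta_i\ge\lambda\},\qquad\mathcal R_{\mathcal S}=\sum_{i\in\mathcal S}\Delta_i\,\mathbb E[n_i(T)],\qquad\Gamma=\sum_{j=1}^K\frac1{\max(\lambda,\Delta_j)}.$$

For $i\in\mathcal S$, write $\Delta=\Delta_i$ and apply Lemma 11 with

$$a=\mu_i+\Delta/2,\qquad b=\mu_1-\Delta/4,\qquad\rho=\Delta^\alpha/16,\qquad W=T\Delta^{2-\alpha}.$$

By (1) and (8), $n$ is good whenever $n\ge\Delta^{-2}$, $\hat\mu_{i,n}\le\mu_i+\Delta/4$ and $k_{i,n}\ge T\Delta^2e^{-n\Delta^2/32}$.

The first record of an epoch has density at most $1/\sigma_n$. With $d_n$ and $\xi_n$ as in Appendix C, Cauchy–Schwarz gives

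$$\mathbb E[J_b]\le\sum_nn^{-\alpha/2}\,\mathbb E\big[\xi_n\mathbf 1\{d_n\ge\Delta/4\}\big]\le\sum_nn^{-\alpha/2}e^{-n\Delta^2/16}\le C\Delta^{\alpha-2}.$$

Lemma 11, Fact 6 and (5) now yield

$$\mathbb E[n_i(T)]\le\frac C{\Delta_i^2}+\mathbb E[M_i]+\mathbb E[B_i],\qquad M_i=\#\{n\le n_i(T):k_{i,n}<T\Delta_i^2e^{-n\Delta_i^2/32}\}.\tag{9}$$

**Upper bound on the terms $M_i$.** Since $k_{i,n}\ge1$,

$$M_i\le32\ln(e+T\Delta_i^2)/\Delta_i^2.\tag{10}$$

For a gap-free bound, note that for $\gamma\in\{1/4,1\}$ and every $\Delta>0$,

$$\Delta\,\mathbf 1\{k<T\Delta^2e^{-n\Delta^2/32}\}\le\Delta\left(\frac{T\Delta^2}k\right)^\gamma e^{-\gamma n\Delta^2/32}\le\frac C{\sqrt n}\left(\frac T{kn}\right)^\gamma.$$

For fixed $n$, the ranks $k_{i,n}$ are distinct elements of $\{1,\dots,K\}$. Use $\gamma=1/4$ for $n\le T/k$ and $\gamma=1$ otherwise. Summing over $n$ and $k$ gives

$$\sum_{i\in\mathcal S}\Delta_iM_i\le C\sum_{k=1}^K\sqrt{T/k}\le C\sqrt{KT}.\tag{11}$$

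**Upper bound on the terms $B_i$.** These vanish if $\mu_1=1$. Otherwise, by the choice of $b$,

$$\sum_{i\in\mathcal S}\Delta_iB_i\le4\sum_{t=K+1}^T(\mu_1-\theta_1(t))\,\mathbf 1\{\mu_1-\theta_1(t)\ge\lambda/4\}.$$

If arm 1 has a majority in round $t$, then $\mu_1-\theta_1(t)\le\sup_{n\ge t/2}d_n$. By Fact 6 and Cauchy–Schwarz, these rounds contribute at most $4\sum_tt^{-1/2}e^{-t\lambda^2/32}\le C/\lambda$ in expectation.

In the remaining rounds, arm 1 holds a record. Condition on the rewards and the history before epoch $(1,n)$. By (8), the mean number of records below $\mu_1$ is at most $n^{-\alpha/2}\xi_n(1+\xi_n)$. By (6), the conditional expected contribution of the epoch is at most

$$k_{1,n}z_n+8n\,e^{n\mathcal K(\hat p_{1,n},\mu_1)-\sqrt n},\qquad z_n=\frac8{\sqrt n}\,\xi_n^2(1+\xi_n)\,e^{\xi_n^2/2}\,\mathbf 1\{d_n\ge\lambda/4\}.$$

By Lemma 9(a), the second terms have total expectation at most $C$. The tail bound on $\xi_n$ gives $\mathbb E[z_n^3]\le Cn^{-3/2}$. Hölder's inequality then gives $\mathbb E[z_n]\le Cn^{-1/2}e^{-n\lambda^2/12}$, so $\sum_n\mathbb E[z_n]\le C/\lambda$.

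We now bound the regret in terms of itself, in the manner of Zimmert and Seldin (2021). For $n\le n_1(T)$,

$$k_{1,n}\le K-|\mathcal S|+\#\{j\in\mathcal S:n_j(T)\ge n\}.$$

Moreover, $z\le\Delta_j/2+\min(z,4z^3/\Delta_j^2)$ for all $z\ge0$. Hence, for $j\in\mathcal S$,

$$\mathbb E\sum_{n\le n_j(T)}z_n\le\frac{\Delta_j}2\,\mathbb E[n_j(T)]+C\sum_n\min\left(n^{-1/2},\frac{n^{-3/2}}{\Delta_j^2}\right)\le\frac{\Delta_j}2\,\mathbb E[n_j(T)]+\frac C{\Delta_j}.$$

Altogether, $\sum_{i\in\mathcal S}\Delta_i\mathbb E[B_i]\le\mathcal R_{\mathcal S}/2+C\Gamma$. Combining this with (9),

$$\mathcal R_{\mathcal S}\le C\Gamma+2\sum_{i\in\mathcal S}\Delta_i\,\mathbb E[M_i].$$

**Parts (a) and (b).** For (a), take $\lambda=\sqrt{K/T}$. Then $\Gamma\le\sqrt{KT}$, the arms outside $\mathcal S$ cost at most $\lambda T$, and (11) bounds the last sum. For (b), take $\lambda=\min_{i\ne1}\Delta_i$. Then $\Gamma\le2\sum_{i\ne1}1/\Delta_i$, and (10) bounds the last sum.

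**Part (c).** Suppose a record $x$ is replaced by time $T$. Then $u=x-\hat\mu$ satisfies $u<1$ and $nu^2\le2\ln T$. Thus

$$(u/\sigma_n)^2=(nu^2)^{1-\alpha}u^{2\alpha}\le(2\ln T)^{1-\alpha}=:w^2.$$

Up to time $T$, drawing in an epoch therefore stops at or before the first value above $\hat\mu+w\sigma_n$. Conditional on making its first draw, the epoch makes at most $1/\bar\Phi(w)$ draws in expectation.

Arm 1 draws in round $t$ only if its count is below $t/2$, that is, only if its count is at most $N(t-1)$. So at most $2N(T)$ epochs, over all arms, contain a draw. ∎

## E Proofs for Theorem 4

A Gaussian sampling rule can make any pull it chooses, by drawing for that arm until a value exceeds the other indices. We first specify the pulls and then count the draws. Put $m=\lceil\sqrt{\ln T}\rceil$, $\delta=m^{-1/4}$ and

$$U_{i,n}=\sup\{x\in[0,1):n\mathcal K(\hat p_{i,n},x)\le\ln T+3\ln(n+1)\}.$$

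The rule has three phases.

1. Pull each arm $m$ times. Order the arms by increasing empirical mean, and let $M$ be the largest of these means.
2. Take the arms in this order, except the last. Pull the current arm $i$ while $U_{i,n_i}\ge M-\delta$ and $n_i<\ln^2T$.
3. In each remaining round, pull an arm maximizing $U_{i,n_i}$.

**Regret.** Let $E$ be the event that $|\hat\mu_{j,n}-\mu_j|<\delta$ for all $j$ and all $n\ge m$. Let $E'$ be the event that $U_{1,n}\ge\mu_1$ for all $n$. Fact 6 gives $\mathbb P(E^c)\le2Ke^{-2\sqrt m}=o(\ln^{-2}T)$. Lemma 9(a) gives $\mathbb P(E'^c)\le1/T$, and $E'$ is certain if $\mu_1=1$.

So Phase 2 on $E^c$ and Phase 3 on $E'^c$ contribute $O(1)$ expected pulls. Every other pull of a sub-optimal arm $i$ after Phase 1 has $U_{i,n}\ge\mu_1-2\delta$. For fixed $a\in(\mu_i,\mu_1)$ and large $T$, this implies

$$n\mathcal K(\hat p_{i,n},a)\le\ln T+3\ln(n+1).\tag{12}$$

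By Lemma 9(b), the expected number of such $n$ is at most $\ln T/(\mathcal K(p_i,a)-2\eta)+O(1)$. Let $\eta\downarrow0$ and $a\uparrow\mu_1$. Since $m=o(\ln T)$, the rule is asymptotically optimal.

**Draws.** With probability tending to one, $E$ and $E'$ hold and every $n$ satisfying (12) is $O(\ln T)$. Condition on such rewards, with $T$ large.

In Phase 1, the other arms use their empirical means. Each pull costs $e^{O(m)}$ draws in expectation.

In Phase 2, each arm later in the order holds one negative draw, obtained at expected cost $e^{O(m)}$. Each earlier arm uses its empirical mean, which on $E$ is below $\hat\mu_{i,n}+4\delta$. A pull of arm $i$ thus costs at most $1/\bar\Phi(4\delta\sqrt{n/v})=T^{o(1)}$ draws in expectation.

After Phase 2, every sub-optimal arm has $U_{i,n_i}<M-\delta<\mu_1$. So Phase 3 pulls only arm 1. That arm has the largest empirical mean, so no draws are needed. Markov's inequality completes the proof. ∎

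## F Proofs for Theorem 5

Let $q_{j,n}(x)$ be the probability that the index of arm $j$ exceeds $x$ in a round of epoch $(j,n)$, given the rewards. It is positive for $x<1$.

**Lemma 12.** *For a consistent fresh Gaussian rule, $x\in(0,1)$ and $\delta>0$, the event*

$$E_L=\{\exists n\le L:q_{i,n}(x)\le e^{-L(\mathcal K(p_i,x)+\delta)}\}$$

*has probability tending to zero as $L\to\infty$.*

*Proof.* Write $c=\mathcal K(p_i,x)$. Choose $G$ with mean $\mu'>x$ and $\mathrm{KL}(p_i,G)\le c+\delta/3$. Let $\mathbb P'$ be the law when arm $i$ has distribution $G$ and all other arms pay a constant $x'\in(x,\mu')$. A change of measure and the law of large numbers give

$$\mathbb P'(E_L)\ge e^{-L(c+2\delta/3)}\,(\mathbb P(E_L)-o(1)).$$

Let $u_r$ be the supremum, over counts at least $r$, of the probability that a constant arm has index at most $x$. By (2) and the full support of the Gaussian, $u_r<1$ and $\sum_ru_r<\infty$.

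Put $T=\lfloor e^{L(c+\delta)}\rfloor$. Condition on rewards in $E_L$, with witness $n$. In the $r$-th round of epoch $(i,n)$ after initialization, some other arm has at least $\lceil r/K\rceil$ pulls. Arm $i$ therefore loses that round with conditional probability at least $(1-1/T)(1-u_{\lceil r/K\rceil})$. So $n_i(T)\le L$ with conditional probability at least $\frac14\prod_r(1-u_{\lceil r/K\rceil})>0$.

The regret under $\mathbb P'$ is thus at least a positive constant times $e^{L\delta/3}(\mathbb P(E_L)-o(1))$. Consistency bounds it by $e^{o(L)}$, so $\mathbb P(E_L)\to0$. ∎

**The lower bound.** Fix $y\in(\mu_i,1)$, $x\in(\mu_1,1)$ and

$$c>\mathcal K(p_i,y)\left(\frac{g(x)-g(\mu_i)}{g(y)-g(\mu_i)}\right)^2.$$

Given $\delta>0$, choose $w\in(\mu_i,1)$ with $\mathcal K(p_i,w)\le\delta$. Let $m_n,s_n,\epsilon_n$ be the parameters of arm $i$ at count $n$. By (2), $m_n\to g(\mu_i)$ almost surely. So for any small $\eta>0$ and all $n$ beyond an almost surely finite $n_0$,

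$$q_{i,n}(w)\le\epsilon_n,\qquad q_{i,n}(y)\le\exp\left(-\frac{(g(y)-g(\mu_i)-\eta)^2}{2s_n^2}\right),\qquad q_{i,n}(x)\ge\epsilon_n\,\bar\Phi\left(\frac{g(x)-g(\mu_i)+\eta}{s_n}\right).$$

Apply Lemma 12 at $w$ and at $y$. With probability tending to one, every $n_0\le n\le L$ satisfies

$$\epsilon_n\ge e^{-2L\delta},\qquad\frac1{2s_n^2}\le\frac{L(\mathcal K(p_i,y)+\delta)}{(g(y)-g(\mu_i)-\eta)^2}.$$

For small $\delta,\eta$ and large $L$, Fact 7 then gives $q_{i,n}(x)\ge e^{-Lc}$. Take $L=\lfloor\ln T/c'\rfloor$ with $c'>c$. It follows that $\sum_{n\le L}1/q_{i,n}(x)=o(T)$ in probability.

Call a round *open* if all indices other than that of arm $i$ are at most $x$. In each open round of epoch $(i,n)$, arm $i$ wins with conditional probability at least $q_{i,n}(x)$. Its first $L$ epochs therefore contain $o(T)$ open rounds, in probability.

On the other hand, a round is open whenever arm 1 wins it with an index at most $x$. By consistency, arm 1 wins all but $o(T)$ rounds in expectation. By (2) and Fact 6, once it has $\sqrt T$ pulls its index exceeds $x$ in only $o(T)$ rounds in expectation. So $T-o(T)$ rounds are open, in probability, and $\mathbb P\{n_i(T)>L\}\to1$.

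Let $c$ and $c'$ decrease to their lower limit, let $x\downarrow\mu_1$, and optimize over $y$. This proves (3).

**The ratio is unbounded.** A monotone function is differentiable almost everywhere. Choose a point $a\in(0,1)$ where $g$ is differentiable, let $p_i$ be the point mass at $a$, and put $\mu_1=a+\Delta$. Then $\mathcal K_i=\ln\frac{1-a}{1-a-\Delta}\ge\Delta$. The denominator in (3) is $O(\Delta^2)$ as $\Delta\downarrow0$.

**Attainment on the identity scale.** Write $\kappa=\kappa_g$ and $\delta_n=n^{-1/20}$. Use $m=\hat\mu_n$, $\epsilon=1$ and $s^2=1/(2n\hat\kappa_n)$, where

$$\hat\kappa_n=\min\left\{n+1,\ \inf_{\hat\mu_n+\delta_n\le y<1}\frac{\mathcal K(\hat p_n,y)}{(y-\hat\mu_n)^2}\right\}.$$

Since $\hat\kappa_n\ge2$, condition (2) holds. For $b=\mu_1-\gamma\in(\mu_i,\mu_1)$, the standard decomposition for independent fresh indices (Lattimore and Szepesvári, 2020, Theorem 36.2) gives

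$$\mathbb E[n_i(T)]\le2+\sum_{n\ge1}\mathbb E\left[\frac1{q_{1,n}(b)}-1\right]+\sum_{n\ge1}\mathbb P\{q_{i,n}(b)>1/T\}.\tag{13}$$

*The first sum.* Each term is finite because $\hat\kappa_n\le n+1$. Suppose $\delta_n\le\gamma/2$. If $\hat\mu_{1,n}\ge b+\gamma/2$, then $1/q_{1,n}(b)-1\le e^{-n\gamma^2/2}$. Otherwise $\mu_1<1$, and $y=\mu_1$ is admissible in the definition of $\hat\kappa_n$. Then

$$n\hat\kappa_n(b-\hat\mu_{1,n})_+^2\le n\hat\kappa_n\big((\mu_1-\hat\mu_{1,n})^2-\gamma^2/4\big)\le n\mathcal K(\hat p_{1,n},\mu_1)-n\gamma^2/2.$$

By Fact 7 and Lemma 9(a), this case contributes $O(n^2e^{-n\gamma^2/2})$. So the first sum is finite.

*The second sum.* By the Dvoretzky–Kiefer–Wolfowitz inequality, the distribution functions of $\hat p_{i,n}$ and $p_i$ differ by at most $\delta_n^5$, except with probability $2e^{-2\sqrt n}$. Work on this event.

For $y\le1-\delta_n$, take the maximizer in Fact 8 for $(p_i,y)$ and multiply it by $1-\delta_n$. The resulting logarithm is $\delta_n^{-2}$-Lipschitz in the reward. By concavity in $\lambda$,

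$$\mathcal K(\hat p_{i,n},y)\ge(1-\delta_n)\,\mathcal K(p_i,y)-\delta_n^3.$$

For $y>1-\delta_n$ and large $n$, we have $\mathcal K(\hat p_{i,n},y)\ge\mathrm{kl}(\hat\mu_{i,n},1-\delta_n)$, which tends to infinity. Every admissible $y$ has $y-\hat\mu_{i,n}\ge\delta_n$, and $|\hat\mu_{i,n}-\mu_i|\le\delta_n^5$. Hence $\hat\kappa_n\ge\kappa(p_i)-o(1)$.

So for each small $\eta>0$, outside events of summable probability,

$$q_{i,n}(b)\le\exp\big(-n(\kappa(p_i)-\eta)(b-\mu_i-\eta)^2\big).$$

Insert this into (13) and let $\eta,\gamma\downarrow0$. We obtain $\limsup\mathbb E[n_i(T)]/\ln T\le1/(\kappa(p_i)\Delta_i^2)$ on every instance. The rule is therefore consistent and attains (3). ∎
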